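\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fit}{\mathsf p}

\begin{document}
\title{The Cost of Conditioning a Mechanistic Dynamic Emulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanistic emulator replaces a slow dynamic simulation model by a linear stochastic one, conditioned on $n$ runs of $N$ time points each. Kalman smoothing does the conditioning in $\Oh(Nn^3)$ operations. In this paper, the cost is reduced for replicas that are coupled through non-singular noise with a Mat\'ern kernel. The dimensions of state and input are fixed, and arithmetic is exact.

Suppose that the runs differ only in parameters, and that the linear model is smooth in these and uniformly stable. Then its covariance is inverted, up to a constant factor, by the same model with the inverse coupling. Conditioning to accuracy $\eps$ costs $\Oh(n^3+Nn^2\log(1/\eps))$ for every design. It costs $Nn$ times logarithmic factors for quasi-uniform designs and, with high probability, for uniformly random ones.

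Neither smoothness nor stability is needed for a second algorithm, which is randomized and allows each run its own time-varying input. For the exponential kernel and inputs in dimension $d\ge2$ that stay at mutual distances of order $n^{-1/d}$ or more, it costs $Nn\,\ell^{1/(2d)}$ times logarithmic factors, where $\ell\le n$ is the memory of a single replica. A smaller exponent would give a polynomial improvement on conjugate gradients for general dense systems with polynomial condition number. The emulation step drops from $\Oh(Nn)$ to $N$ times logarithmic factors.

The assumptions are verified for the hydrological model logSPM.
\end{abstract}

\section{Introduction}

Calibration and control require more runs of a simulation model than one can usually afford. A {\em mechanistic emulator} \cite{reichert,albert} interpolates between a few runs with the help of a linearization of the model equations. One replica of the linear model is attached to each of $n$ design runs. The replicas are driven by noise that is the more strongly correlated the closer their inputs are, and the resulting Gaussian process is conditioned on the simulated outputs at $N$ time points.

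Reichert et al.\ \cite{reichert} condition by Kalman smoothing, which takes $\Oh(Nn^3)$ operations at fixed state dimension. Albert \cite{albert} moves most of the work off-line and obtains an emulation step of cost $\Oh(Nn)$. The price, which he names as the drawback of his method, is the inversion of a matrix whose dimension is of order $Nn$. The two implementations are discussed in \cite{carbajal}. The cubic cost in $n$ is shared by state-space methods for spatio-temporal Gaussian processes in general \cite{sarkka}.

The known remedies do not settle the problem. Kronecker methods \cite{rougier,lin} need a separable covariance, whereas here each replica has its own dynamics. Low-rank filters \cite{pfoertner} trade accuracy for speed. Fast multiplication with state-space covariances \cite{fang} makes an iteration cheap, but does not bound the number of iterations. Sparse Cholesky factors have nearly linear cost for Green's functions of elliptic operators \cite{schaefer}, but the covariance of a partially observed system of replicas is not of this type. I am not aware of an earlier algorithm that conditions such a system to high accuracy in time nearly linear in $Nn$.

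The aim of this paper is to provide such algorithms and to find out what limits them. The coupling kernel is of Mat\'ern type, with smoothness $\nu$, on inputs of dimension $d$. The kernel of \cite{albert} is the case $\nu=1/2$.

I start with the generic situation, in which every replica has its own coefficients, inputs and observation times. For $\nu<d/2$ and well separated inputs, the conditioning costs $Nn\,\ell^{\nu/d}$ up to logarithms (Theorem~\ref{thm:generic}). Here, $\ell\le n$ measures for how many steps the Kalman filter of a single replica remembers its errors. For $\nu=d/2$ there is a further factor $n^{o(1)}$. The exponent $\nu/d$ cannot be lowered without improving on conjugate gradients for general dense systems (Theorem~\ref{thm:hard}). Then I turn to time-independent inputs, i.e., parameters, on which a stable linear model depends smoothly. Here an explicit approximate inverse of the covariance exists for every $\nu$, every design and every time grid. For well spread designs, it brings the cost down to $Nn$ up to logarithms, regardless of the memory (Theorem~\ref{thm:param}). In both situations an emulation then costs $N$ up to logarithms.

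Several tools are borrowed. Recursive preconditioning comes from Laplacian solvers \cite{st}, and Lemma~\ref{lem:chain} is a sparse variant of the regularized chains of Derezi\'nski and Sidford \cite{ds}, with row sampling as in \cite{cohen,kapralov}. Lemma~\ref{lem:features} uses sums of Gaussians as in \cite{bm}. Lemma~\ref{lem:time} adapts the multiscale bases of \cite{abcr} to Kalman innovations, and Lemma~\ref{lem:static} is a simple Whitney-type construction, cf.\ \cite{fil}. The approximate inverse has the algebraic form of Elman's preconditioner for flow problems \cite{elman}. Measuring a structured problem against general linear systems follows \cite{kz}.

As in \cite{reichert,albert}, the hydrological model logSPM serves as the example.

\section{A Generic Conditioning Algorithm}

Consider time points $t_0<\dots<t_N$, with $\tau_i=t_i-t_{i-1}$, and replicas $\alpha=1,\dots,n$ with states in $\R^m$ and given initial values. During the $i$th step they obey
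\begin{equation}\label{model}
\dot\xi^\alpha=A_i^\alpha\xi^\alpha+b_i^\alpha+C_i^\alpha\,\eta(x_i^\alpha,t)\,,\qquad
y_i^\alpha=H_i^\alpha\xi^\alpha(t_i)\,.
\end{equation}
The matrices $H_i^\alpha$ have full row rank, and no rows if nothing is observed. The inputs $x_i^\alpha$ lie in $[0,1]^d$, and $\eta$ is centered Gaussian noise with
$$
\mathbb E\,\eta(x,t)\eta(x',t')^T=k(x-x')\,\delta(t-t')\,I\,.
$$
The {\em Mat\'ern kernel} $k$ has $k(0)=1$ and a Fourier transform proportional to $(1+|\omega|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$. Any other fixed correlation length would change only constants. For $\nu=1/2$ one has $k(x)=e^{-|x|}$, which is the factor $(R^{\alpha\beta})^2$ in the explicit formulas of \cite{albert}.

Throughout, I assume that $\tau_i\|A_i^\alpha\|$ and the condition numbers of the $C_i^\alpha$ are bounded by a constant, and that
$$
|x_i^\alpha-x_i^{\alpha'}|\ge q\qquad(\alpha\ne\alpha')
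$$
for some $0<q\le1$. Constants, including those implied by $\Oh$, $\lesssim$ and $\asymp$, may depend on $m$, $d$, $\nu$ and that bound. For an accuracy $0<\eps\le1/2$, set
$$
L=\log\bigl(2+Nn/(q\eps)\bigr)\,.
$$
The symbol $\Ot$ hides a power of $L$, with an exponent that depends on $d$. I count operations on real numbers. Rounding, drawing a random number, and evaluating $k$, an elementary function or the exponential of a matrix of fixed size have unit cost.

Let $z$ and $\Sigma$ be the prior mean and covariance of the data $y$, and let $\Delta^2=(y-z)^T\Sigma^{-1}(y-z)$. An {\em online replica} is a further system (\ref{model}), with arbitrary inputs, that is presented after the conditioning. The data shift the mean of any linear combination of its states $\xi(t_1),\dots,\xi(t_N)$ by at most $\Delta$ prior standard deviations. I call an emulator {\em $\eps$-accurate} if, for every online replica, it gets all these conditional means right to within $\eps\Delta$ prior standard deviations.

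\subsection*{Innovations}

The first step is to run the Kalman filter for each replica separately. Omitting the index $\alpha$, set
$$
g_i=\int_0^{\tau_i}e^{tA_i}C_iC_i^Te^{tA_i^T}dt\,,\qquad
\zeta_i=\Gamma_i\eta=g_i^{-1/2}\int_{t_{i-1}}^{t_i}e^{(t_i-t)A_i}C_i\,\eta(x_i,t)\,dt\,.
$$
Within one replica, the $\zeta_i$ are independent and standard normal, and the states are obtained from them by a recursion of cost $\Oh(N)$. The prediction errors $e_i$ and their covariances $\Pi_i$ start from $e_1=g_1^{1/2}\zeta_1$ and $\Pi_1=g_1$, and satisfy
\begin{equation}\label{kalman}
e_{i+1}=F_ie_i+g_{i+1}^{1/2}\zeta_{i+1}\,,\qquad
\Pi_{i+1}=F_i\Pi_iF_i^T+g_{i+1}\,,
\end{equation}
with $F_i=e^{\tau_{i+1}A_{i+1}}\bigl(I-\Pi_iH_i^T(H_i\Pi_iH_i^T)^{-1}H_i\bigr)$. The normalized innovations
$$
v_i=(H_i\Pi_iH_i^T)^{-1/2}H_ie_i
$$
are an invertible linear function of $y-z$, which the filter evaluates in $\Oh(N)$ operations. Write $v=U\zeta$. Then $UU^T=I$, and (\ref{kalman}) and its adjoint apply $U$ and $U^T$ in $\Oh(N)$ operations. Let $\ell_0$ be the smallest number with $\Pi_i^\alpha\preceq\ell_0\,g_i^\alpha$ for all $i$ and $\alpha$. The {\em memory} is
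$$
\ell=\min(\ell_0,N,n)\,.
$$

Now combine the replicas, so that $U$ and $\Gamma$ become block diagonal in $\alpha$. With $\mathcal U=L^2([t_0,t_N];\R^m)$, the operator $V=U\Gamma$ on $\mathcal U^n$ satisfies $VV^*=I$. The innovations of all replicas have the covariance
$$
S=V\mathbf KV^*\,,
$$
where $\mathbf K$ acts during the $i$th step as the matrix $K_i=(k(x_i^\alpha-x_i^{\alpha'}))_{\alpha\alpha'}$. One has $\Delta^2=v^TS^{-1}v$. If $\zeta'$ belongs to an online replica and $T=\mathbb E\,\zeta'v^T$, then
\begin{equation}\label{mean}
\mathbb E[\zeta'\mid y]=TS^{-1}v\,,\qquad T^TT\preceq S\,.
\end{equation}
The inequality holds because the joint covariance of $\zeta'$ and $v$ is positive semi-definite. An emulator is $\eps$-accurate if it finds the vector (\ref{mean}) to within $\eps\Delta$ in the Euclidean norm.

\subsection*{The coupling kernel}

Let $\|f\|$ be the norm on $H^s(\R^d)$ whose reproducing kernel is $k$. For $0<h\le1$, the kernel $h^{2\nu}k(\cdot/h)$ belongs to the norm $\|f\|_h=h^{-\nu}\|f(h\,\cdot)\|$, which has the Fourier weight $(h^{-2}+|\omega|^2)^s$. Thus
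$$
\|f\|\le\|f\|_h\,,\qquad \sup|f|\le h^\nu\|f\|_h\,.
$$
Recall that $u^TK_i^{-1}u$ is the least value of $\|f\|^2$ among all $f$ with $f(x_i^\alpha)=u^\alpha$, and likewise for functions with values in a Hilbert space. Fix an integer $r>s$. A family of {\em cutoffs at scale $h$} consists of functions $\chi_j$ that are supported in balls of radius $\Oh(h)$ with bounded overlap, and whose derivatives of order $l$ are $\Oh(h^{-l})$ for $0\le l\le r$.

\begin{lemma}\label{lem:local}
For cutoffs at scale $h$, the following holds.

(a) $\|\sum\chi_jf_j\|_h^2\lesssim\sum\|f_j\|_h^2$ for functions $f_j$, and $\|\sum c_j\chi_j\|_h^2\lesssim h^{-2\nu}\sum c_j^2$ for numbers $c_j$.

(b) For every $f\in H^s$ there are polynomials $p_j$ of degree less than $r$ with
$$
h^{-2\nu}\sum\sup|\chi_j(f-p_j)|^2\le\sum\|\chi_j(f-p_j)\|_h^2\lesssim\|f\|^2\,.
$$
\end{lemma}

\begin{proof}
Rescale so that the cutoffs are at scale one. The maps $(f_j)\mapsto\sum\chi_jf_j$ and $f\mapsto(\chi_jf)$ are bounded for the norms of $L^2$ and $H^r$ and hence, by interpolation, for that of $H^s$. The second claim in (a) holds even for the norm of $H^r$.

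For (b), split the rescaled function $F=f(h\,\cdot)$ into the parts $F_0$ and $F_1$ with frequencies $|\omega|\le1$ and $|\omega|>1$. Apply the bounded map above to $F_1$, and the Bramble--Hilbert lemma of order $r$ to $F_0$ on each ball. This gives polynomials with
$$
\sum\|\chi_j(F-p_j)\|^2\lesssim\|F_1\|^2+|F_0|_{H^r}^2\lesssim\int|\hat F|^2|\omega|^{2s}d\omega\lesssim h^{2\nu}\|f\|^2\,.\qedhere
$$
\end{proof}

Two standard consequences will be needed. Interpolating with disjoint cutoffs at scale $q$ gives $K_i\succeq\lambda I$, with $\lambda\asymp q^{2\nu}$. Therefore,
\begin{equation}\label{spectrum}
\lambda I\preceq S\preceq nI\,.
\end{equation}
Furthermore, for every $h\le1$, the kernel splits on $[0,1]^d$ into positive semi-definite kernels
\begin{equation}\label{split}
k=k'+k''\,,\qquad \operatorname{rank}k'\lesssim h^{-d}\,,\qquad k''(x,x)\lesssim h^{2\nu}\,.
\end{equation}
Indeed, let $k''$ be the reproducing kernel of the functions that vanish at the points of $h\mathbb Z^d$ in $[-rh,1+rh]^d$. For such a function, apply (b) with one cutoff that equals one on a cube containing $x$ and a block of $r^d$ grid points. The polynomial is $\Oh(h^\nu\|f\|)$ on the block and hence at $x$. So is $f(x)$.

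\begin{lemma}\label{lem:features}
Let $\delta=e^{-cL}$, with any constant $c\ge1$. There is an explicit map $\varphi$ from $\R^d$ to sequences with $\Oh(L^{d+2})$ non-zero entries such that $|\varphi(x)\cdot\varphi(x')-k(x-x')|\le\delta$ for all $x,x'$.
\end{lemma}

\begin{proof}
The kernel is a mixture of Gaussians,
$$
k(x)\propto\int_{\R}\exp\bigl(\nu a-e^a-e^{-a}|x|^2/4\bigr)\,da\,.
$$
On the strip $|\operatorname{Im}a|\le1$, the integrand is analytic and bounded by $\exp(\nu\operatorname{Re}a-e^{\operatorname{Re}a}\cos1)$, uniformly in $x$. The trapezoidal rule with step $1/L'$ therefore has the error $\Oh(e^{-2\pi L'})$ \cite[Theorem 5.1]{tw}. Take for $L'$ a large multiple of $L$, and truncate the sum at $|a|=\Oh(L')$. This leaves $\Oh(L^2)$ Gaussians with positive weights of bounded sum. For each of them, with $u=e^a$, Poisson summation over the lattice $\sqrt{u/L'}\,\mathbb Z^d$ gives
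$$
(\pi L')^{-d/2}\sum_{p}e^{-|x-p|^2/(2u)}e^{-|x'-p|^2/(2u)}
=e^{-|x-x'|^2/(4u)}\bigl(1+\Oh(e^{-\pi^2L'})\bigr)\,.
$$
The left side is a scalar product. Keeping only the $\Oh(L^d)$ lattice points within a distance $\Oh(\sqrt{uL'})$ of $x$, respectively $x'$, changes it by $\Oh(e^{-L'})$.
\end{proof}

From now on, $\delta=e^{-cL}$ with a sufficiently large constant $c$. Replace the exponential in the integral defining $\Gamma_i$ by its Taylor polynomial of degree $\Oh(L)$. By the standing assumptions, the result $\tilde\Gamma$ is within $\delta$ of $\Gamma$. It sees the noise only through $\Oh(L)$ Legendre coefficients per step, and these are the same functionals for all replicas. Replace each coefficient, as a function of $x$, by the scalar product of $\varphi(x)$ with its own standard normal sequence. The innovations then become a linear function $\Phi$ of $\Ot(Nn)$ standard normal variables, and
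$$
\tilde S:=\Phi\Phi^T=\tilde V\tilde{\mathbf K}\tilde V^*\,,\qquad \tilde V=U\tilde\Gamma\,,\qquad \tilde{\mathbf K}\preceq2\mathbf K\,,
$$
where $\tilde{\mathbf K}$ is formed with $\varphi(x)\cdot\varphi(x')$. In the same way, $\zeta'$ becomes a linear function $\Phi'$ with $\Ot(N)$ non-zero entries.

The matrices $\tilde S$ and $\Phi'\Phi^T$ are within $\Oh(n\delta)$ of $S$ and $T$. This remains true if $U$ is changed by $\delta$ in norm. In view of (\ref{spectrum}), the following procedure is therefore $\eps$-accurate. In the {\em conditioning step}, solve
\begin{equation}\label{system}
\tilde Su=v
\end{equation}
to relative accuracy $\delta$, and store $\Phi^Tu$ in a search tree. In the {\em emulation step}, multiply the stored vector by $\Phi'$ and recover the states, in $\Ot(N)$ operations. It remains to solve (\ref{system}).

\subsection*{Arbitrary inputs}

Every innovation depends on the whole past, so that $\Phi$ is not sparse. But the past enters only through $m$ numbers, and this allows most rows to be made short.

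\begin{lemma}\label{lem:time}
For each replica, one can find in $\Ot(N)$ operations an orthogonal transformation of $v$ after which $U$ is within $\delta$ of a matrix of the following kind. Its rows fall into classes $w=1,2,4,\dots$, with $w\lesssim\min(N,\ell_0L)$. Class $w$ has $\Oh(N/w)$ rows, and each of them involves at most $2w$ time steps.
\end{lemma}

\begin{proof}
For a dyadic interval $\mathcal I$ of steps that begins with $i$, set $e_{\mathcal I}=F_{i-1}e_{i-1}$, or zero if $i=1$. By (\ref{kalman}), the innovations in $\mathcal I$ are linear combinations of $e_{\mathcal I}$ and of the $\zeta_j$ with $j\in\mathcal I$.

Start from single steps, and call their rows open. When two intervals are merged into $\mathcal I$, express their at most $2m$ open rows in this form, which costs $\Oh(|\mathcal I|)$. A QR decomposition of the coefficients of $e_{\mathcal I}$ rotates these rows so that at most $m$ of them involve $e_{\mathcal I}$. These remain open. The others are supported in $\mathcal I$ and are put into class $|\mathcal I|$. Stop when a single interval covers all steps, or when the length exceeds a large multiple of $\ell_0L$, and put the open rows into the last class.

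In the first case, these rows are supported in $\mathcal I$. For the second, note that
$$
F_j\Pi_jF_j^T=\Pi_{j+1}-g_{j+1}\preceq(1-1/\ell_0)\,\Pi_{j+1}\,.
$$
An open row has norm one. Its part on the steps $1,\dots,j$, with $j<i$, thus has a squared norm of at most $(1-1/\ell_0)^{i-1-j}$. Cutting off everything before the preceding interval changes $U$ by at most $\delta$.
\end{proof}

Form $\Phi$ with this matrix. It then has $\Ot(Nn)$ non-zero entries. Denote its rows by $\phi_a$ and their numbers of non-zero entries by $w_a$, and set
$$
E(\mu)=\Phi^T\Phi+\mu I\,,\qquad \sigma_a(\mu)=\phi_a^TE(\mu)^{-1}\phi_a\,.
$$
Two known facts will be used. Firstly, keep the rows independently with probabilities $p_a\ge\min(1,c'L\sigma_a(\mu))$, and divide them by $\sqrt{p_a}$. The resulting matrix $\hat\Phi$ satisfies
\begin{equation}\label{sample}
\tfrac12E(\mu)\preceq\hat\Phi^T\hat\Phi+\mu I\preceq\tfrac32E(\mu)\,,
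\end{equation}
except with probability $\delta$, if the constant $c'$ is large. This is the matrix Chernoff bound of \cite[Lemma 4]{cohen}, applied to $\Phi$ stacked on $\sqrt\mu\,I$. Secondly, let $E$ be positive definite and $Z$ symmetric, with $c_1E^{-1}\preceq Z\preceq c_2E^{-1}$ for known $c_1,c_2>0$. Then $\Oh(\sqrt{c_2/c_1}\log(1/\delta'))$ steps of the Chebyshev iteration, each using $E$ and $Z$ once, apply a symmetric operator between $(1-\delta')E^{-1}$ and $(1+\delta')E^{-1}$; see, e.g., \cite{st}.

\begin{lemma}\label{lem:chain}
Let $1/2\le\beta\le1$ and $0<\mu_0\le\bar\mu$, with $\|\Phi\|^2\le\bar\mu$. Suppose that $\sum w_a\le\mathcal N$, that $(\bar\mu/\mu_0)^\beta\le\mathcal N\le e^{\Oh(L)}$, and that
\begin{equation}\label{decay}
\sum_aw_a\sigma_a(\mu)\le\mathcal N(\mu_0/\mu)^\beta\qquad(\mu\ge\mu_0)\,.
\end{equation}
With probability at least $1-\eps$, a symmetric operator within a factor $1\pm\delta$ of $E(\mu_0)^{-1}$ can be set up and applied in $\Ot(\mathcal N)$ operations if $\beta>1/2$. If $\beta=1/2$, the cost is larger by a factor $\exp\Oh(\sqrt{\log(\bar\mu/\mu_0)})$.
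\end{lemma}

\begin{proof}
For $R\ge2$, set $\mu_j=R^j\mu_0$, and let $J\ge1$ be the first index with $\mu_J\ge\bar\mu$. I construct, for decreasing $j$, matrices $E_j=\Phi_j^T\Phi_j+\mu_jI$ that satisfy (\ref{sample}) with $\mu=\mu_j$, and operators $Z_j$ between $\frac12E_j^{-1}$ and $\frac32E_j^{-1}$. At the ends, take $\Phi_J=0$, $Z_J=\mu_J^{-1}I$ and $\Phi_0=\Phi$.

Given $Z_{j+1}$, the number $\phi_a^TZ_{j+1}E_{j+1}Z_{j+1}\phi_a$ is within an absolute constant factor of $\sigma_a(\mu_{j+1})$. It is the variance of the $a$th entry of
$$
\Phi Z_{j+1}\bigl(\Phi_{j+1}^TG+\sqrt{\mu_{j+1}}\,G'\bigr)\,,
$$
for independent standard normal vectors $G$ and $G'$. Hence, $\Oh(L)$ draws determine all these numbers within a factor two, except with probability $\delta$. Since $\sigma_a(\mu_j)\le R\sigma_a(\mu_{j+1})$, one can now sample $\Phi_j$. By (\ref{decay}), its expected number of non-zero entries is $\Oh(LR\,\mathcal NR^{-j\beta})$. Repeat the sampling until the number is at most twice its expectation. This takes $\Oh(L)$ trials, except with probability $\delta$.

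On the coordinates that are not touched by $\Phi_j,\dots,\Phi_J$, let $Z_j$ be multiplication by $\mu_j^{-1}$. On the others, obtain $Z_j$ from $Z_{j+1}$ by Chebyshev iteration. As $E_j/3\preceq E_{j+1}\preceq3RE_j$, this needs at most $c_3\sqrt R$ steps, with an absolute constant $c_3$. The cost $\mathcal T_j$ of applying $Z_j$ on the touched coordinates satisfies
$$
\mathcal T_j\le c_3\sqrt R\,\bigl(\mathcal T_{j+1}+\Ot(R\,\mathcal NR^{-j\beta})\bigr)\,.
$$
The bound $(\bar\mu/\mu_0)^\beta\le\mathcal N$ ensures that the last term also pays for calls on empty matrices. Therefore,
$$
\max_j\mathcal T_j\le\Ot(R^{3/2}\mathcal N)\sum_{j\le J}\bigl(c_3R^{1/2-\beta}\bigr)^j\,.
$$
For $\beta>1/2$, choose a large constant $R$. For $\beta=1/2$, choose $R=2\exp\sqrt{\log(\bar\mu/\mu_0)}$. The set-up uses $\Oh(JL)$ applications of the $Z_j$ and passes over $\Phi$. Finally, $\Oh(L)$ further Chebyshev steps improve $Z_0$ to the accuracy $\delta$.
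\end{proof}

\begin{theorem}\label{thm:generic}
Under the standing assumptions, and for $\nu<d/2$, an emulator for (\ref{model}) that is $\eps$-accurate with probability at least $1-\eps$ can be conditioned in
\begin{equation}\label{cost}
\Ot\left(Nn\Bigl(\frac{\ell}{nq^d}\Bigr)^{\nu/d}\right)
\end{equation}
operations. For $\nu=d/2$, the same holds with a further factor $\exp\Oh(\sqrt{\log n})$. For every $\nu>0$, $\Ot(Nn\,q^{-\nu})$ operations suffice. In all cases the emulation step costs $\Ot(N)$.
\end{theorem}

\begin{proof}
Let $\Phi_{(w)}$ and $\tilde V_{(w)}$ consist of the $\Oh(Nn/w)$ rows of class $w$. Removing the other rows can only increase $\sigma_a(\mu)$. The sum of the $\sigma_a(\mu)$ over the class is therefore at most $\tr Y(Y+\mu I)^{-1}$, with $Y=\Phi_{(w)}\Phi_{(w)}^T$. On positive semi-definite matrices, this function of $Y$ is monotone and subadditive, and it is bounded both by $\operatorname{rank}Y$ and by $\tr Y/\mu$. By (\ref{split}),
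$$
Y\preceq2\tilde V_{(w)}\mathbf K'\tilde V_{(w)}^*+2\tilde V_{(w)}\mathbf K''\tilde V_{(w)}^*\,.
$$
The first term has rank $\Oh(NLh^{-d})$. Each row belongs to a single replica, so the diagonal entries of the second term are $\Oh(h^{2\nu})$. Those of $Y$ itself are $\Oh(1)$. Since $w_a=\Ot(w)$, the class contributes to the left side of (\ref{decay}) at most
\begin{equation}\label{two}
\Ot\bigl(wNh^{-d}+Nn\,h^{2\nu}/\mu\bigr)\quad\text{for every }h\le1\,,\qquad\text{and at most}\quad\Ot(Nn/\mu)\,.
\end{equation}
Set
$$
\beta=\frac d{2s}\,,\qquad\mu_0=\Bigl(\frac\ell n\Bigr)^{2\nu/d}\,,\qquad
h=\Bigl(\frac\ell n\Bigr)^{1/d}\Bigl(\frac\mu{\mu_0}\Bigr)^{1/(2s)}\,.
$$
Then $\ell h^{-d}/n=h^{2\nu}/\mu=(\mu_0/\mu)^\beta$. If $h<1$, then $\ell<n$, so that $w=\Ot(\ell)$, and I use the first bound in (\ref{two}). If $h\ge1$, I use the second. This proves (\ref{decay}) with $\mathcal N=\Ot(Nn)$. One may take $\bar\mu\asymp n$, and then $(\bar\mu/\mu_0)^\beta\lesssim n$. Moreover, $\beta\ge1/2$ precisely if $\nu\le d/2$. Thus Lemma~\ref{lem:chain} applies.

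Insert its operator into
$$
(\tilde S+\mu_0I)^{-1}=\mu_0^{-1}\bigl(I-\Phi E(\mu_0)^{-1}\Phi^T\bigr)\,.
$$
The error is at most $\delta/\mu_0$, and the eigenvalues of the left side are $\gtrsim1/n$. The result is therefore within a factor two of the left side. As a preconditioner for (\ref{system}) it leaves the condition number $\Oh(1+\mu_0/\lambda)$, by (\ref{spectrum}). Since $nq^d\lesssim1$, the number of Chebyshev steps is $\Oh(L(\ell/(nq^d))^{\nu/d})$.

For general $\nu$, take $\mu_0=1$ and $\beta=1$ instead, and use only the second bound in (\ref{two}).
\end{proof}

\subsection*{Sharpness of the exponent}

The last factor in (\ref{cost}) can be traced to general linear systems. Let $w$ divide $M$. Call an $M\times M$ matrix {\em $w$-partite} if it has at most $w$ non-zero entries per column, and if its columns come in $w$ groups of equal size such that every row has at most one non-zero entry per group. Every matrix is $M$-partite. If the condition number is $\kappa$, conjugate gradients for the normal equations need $\Oh(Mw\kappa\log(1/\eps))$ operations.

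\begin{theorem}\label{thm:hard}
Let $B$ be $w$-partite, with $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$, where $\kappa\ge w^{\nu/d}$. Then $BX=y$ can be solved to relative accuracy $\eps$ in $\Oh(\log(1/\eps))$ rounds. A round consists of $\Oh(Mw)$ operations, one conditioning to an accuracy $\asymp M^{-1/2-\nu/d}$, and at most $n$ emulations, for a system (\ref{model}) with
$$
m=1\,,\qquad N=2w\,,\qquad n\asymp M\,,\qquad nq^d\asymp w\,\kappa^{-d/\nu}\,.
$$
\end{theorem}

As $\ell\le N$, the bound (\ref{cost}) becomes $\Ot(Mw\kappa)$, the cost of conjugate gradients. If the exponent $\nu/d$ could be replaced by $\vartheta\nu/d$, with $\vartheta<1$ and the same cost of emulation, these systems could be solved in $\Ot(Mw\kappa^\vartheta)$ operations. Even if this were possible only for well separated inputs, $q\asymp n^{-1/d}$, every dense system with $\kappa=M^{\nu/d}$ could be solved in $\Ot(M^2\kappa^\vartheta)$ operations. This is a reduction and not an unconditional lower bound. For methods that see a general matrix of unrestricted size only through products, linear growth in $\kappa$ is known to be necessary \cite{dem}. Note also that the construction uses replica-dependent noise amplitudes, which (\ref{model}) allows but \cite{albert} does not use.

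\begin{proof}
Take $\tau_i=1$, $A_i^\alpha=b_i^\alpha=0$ and zero initial values. Index the columns by $(i,j)$, where $i\le w$ is the group and $j\le M/w$. Place $M/w$ cubic cells of side $h\asymp(w/M)^{1/d}$ in $[0,1]^d$, such that their doubles are disjoint. During the steps $2i-1$ and $2i$, the noise in cell $j$ will represent $X_{ij}$.

In the middle half of each cell choose $\lceil\sqrt w\rceil^2$ sites, at mutual distances $\gtrsim hw^{-1/d}$. The Margulis expander \cite[Section 8]{hlw} provides permutations $\pi_1=\mathrm{id},\pi_2,\dots,\pi_5$ of the sites of a cell such that every function $f$ on them, with mean $\bar f$, satisfies
\begin{equation}\label{expander}
\sum_p|f(p)-\bar f|^2\lesssim\sum_{\gamma\le5}\sum_p|f(p)-f(\pi_\gamma p)|^2\,.
\end{equation}
Define routes of six types $\gamma$.
\begin{itemize}
\item For $\gamma\le5$ there is one route per site $p$. In odd steps it is at $p$, with $C=1$. In even steps it is at $\pi_\gamma p$, with $C=-1$. Its state is observed to be zero after every even step.
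\item For $\gamma=6$ there is one route per row $a$ of $B$. In the steps $2i-1$ and $2i$, it occupies a site of the cell $j$ that holds the non-zero entry $B_{a,ij}$ of the row in group $i$. If there is no such entry, it takes any free site. The sites suffice to give every row its own. The two amplitudes are $B_{a,ij}+\varsigma$ and $-\varsigma$, where $\varsigma=\pm w^{-1/2}$ has the sign of the entry (plus for zero). Only the final state is observed, with the value $y_a$.
\end{itemize}
Set $q=c_4h\kappa^{-1/\nu}\le c_4hw^{-1/d}$, with a small constant $c_4$. Each route is followed by $r$ replicas with the same data. They are displaced along the first axis by $(\gamma r+l)q$, for $l=0,\dots,r-1$. The inputs are then separated by $q$, and the parameters are as stated.

The conditional mean of $\eta$ minimizes $\int\|\eta(\cdot,t)\|^2dt$ among all fields that reproduce the data, and the minimum is $\Delta^2$. Averaging over a step preserves the data, so the minimizer is a function $f_i(x)$ during the $i$th step. The data are also reproduced by any field that equals $X_{ij}$ on cell $j$ during the steps $2i-1$ and $2i$. Lemma~\ref{lem:local}(a) gives
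$$
\Delta^2=\sum_i\|f_i\|^2\lesssim h^{-2\nu}|X|^2\,.
$$
Let $f_i^\gamma(p)$ be the polynomial extrapolation of $f_i$ to the site $p$ from the $r$ displaced points of type $\gamma$. Its weights are fixed numbers with sum one, and it is exact for polynomials of degree less than $r$. By Lemma~\ref{lem:local}(b) at scale $q$,
\begin{equation}\label{extrap}
\sum_{i,p,\gamma}|f_i^\gamma(p)-f_i(p)|^2\lesssim q^{2\nu}\Delta^2=:\mathcal E\,.
\end{equation}
The extrapolated values satisfy the constraints of their routes exactly. In particular, $f_{2i-1}^\gamma(p)=f_{2i}^\gamma(\pi_\gamma p)$ for $\gamma\le5$.

Let $\hat X_{ij}$ be the mean of $f_{2i}^1$ over the sites of cell $j$. The constraints and (\ref{extrap}) give $\sum_{i,p}|f_{2i}^1(p)-f_{2i}^1(\pi_\gamma p)|^2\lesssim\mathcal E$. By (\ref{expander}), the constraint for $\gamma=1$, and (\ref{extrap}) again,
$$
\sum_{i,j}\ \sum_{p\text{ in cell }j}\Bigl(|f_{2i-1}^6(p)-\hat X_{ij}|^2+|f_{2i}^6(p)-\hat X_{ij}|^2\Bigr)\lesssim\mathcal E\,.
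$$
The squared amplitudes of a route of type 6 add up to at most 5, and different routes occupy different sites. Their constraints and the Cauchy--Schwarz inequality yield
$$
|B\hat X-y|^2\lesssim\mathcal E\lesssim c_4^{2\nu}\kappa^{-2}|X|^2\,.
$$
For small $c_4$, it follows that $|\hat X-X|\le|X|/4$.

The values of $f_{2i}$ that enter $\hat X$ are, up to sign, increments of the conditional means of the replicas of type 1. Emulating these with the stated accuracy changes $\hat X$ by at most $|X|/4$, because $\Delta\lesssim M^{\nu/d}|X|$. Repeating the procedure with the residual halves the error in every round.
\end{proof}

\subsection*{Time-independent inputs}

Finally, let the replicas differ only in parameters. That is, $x_i^\alpha=\theta^\alpha$, $A_i^\alpha=A_i(\theta^\alpha)$ and $C_i^\alpha=C$, and $\ker H_i^\alpha$ does not depend on $\alpha$. A forcing common to all runs may still enter through the index $i$. Write $K$ for the common value of the $K_i$. Let $\mathcal X$ be the space of {\em invisible paths}, i.e., of all $\xi\in H^1([t_0,t_N];\R^m)$ with $\xi(t_0)=0$ and $\xi(t_i)\in\ker H_i^\alpha$ for all $i$. I assume that there is a constant $\Lambda$ such that, for all $\theta\in[0,1]^d$,
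\begin{itemize}
\item[(A1)] the $A_i(\theta)$ and their derivatives up to order $r$ are continuous and bounded by $\Lambda$;
\item[(A2)] $\|\xi\|_{L^2}\le\Lambda\,\|\dot\xi-A(\theta)\xi\|_{L^2}$ for all $\xi\in\mathcal X$.
\end{itemize}
Constants may now depend on $\Lambda$, too. By Young's inequality, (A2) holds independently of the horizon if the linear model is uniformly exponentially stable. By Gronwall's inequality, it follows from (A1) on any fixed horizon, however fine the time grid.

For well spread designs I need a cheap substitute for $K^{-1}$. Call a design {\em $\rho$-spread} if, for some dyadic $h_0$, every dyadic subcube of $[0,1]^d$ of side $h_0$ contains at least one and at most $\rho$ of its points. Quasi-uniform designs are $\Oh(1)$-spread. Independent uniform points are $\Oh(\log n)$-spread with probability at least $1-1/n$, by Chernoff's bound with $nh_0^d\asymp\log n$.

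\begin{lemma}\label{lem:static}
For a $\rho$-spread design there is a symmetric matrix $\Omega$ with
$$
L^{-1}\,u^TK^{-1}u\lesssim u^T\Omega u\lesssim L\,u^TK^{-1}u\qquad(u\in\R^n)\,,
$$
which can be set up in $\Ot(\rho^2n)$ and applied in $\Oh(\rho n)$ operations.
\end{lemma}

\begin{proof}
Consider the dyadic cubes $Q$ of levels $j=0,\dots,J$, with sides $2^{-j}$, where $h=2^{-J}$ is a large constant multiple of $h_0$. If there is no such level, then $n\lesssim\rho$, and $\Omega=K^{-1}$ will do. Each $Q$ contains $r^d$ design points that form a small perturbation of a regular grid in $Q$. Let $\fit_Qu$ be the least-squares polynomial of degree less than $r$ for the values of $u$ at these points. The map $\fit_Q$ reproduces such polynomials, and on any fixed multiple of $Q$ it is bounded in terms of the largest of the $r^d$ values.

Write $[p]_Q^2$ for the mean square of $p$ over $Q$. Write $Q\sim Q'$ if $Q'$ is one level coarser than $Q$ and $2Q$ meets $2Q'$. For $Q$ of level $J$, let $f_Q$ be the interpolant of $u-\fit_Qu$ on the design points in $2Q$ that has the least norm $\|\cdot\|_h$. With $Q_0=[0,1]^d$, define
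$$
u^T\Omega u=[\fit_{Q_0}u]_{Q_0}^2
+\sum_{j=1}^J2^{2\nu j}\sum_{\substack{Q\text{ of level }j\\Q\sim Q'}}[\fit_Qu-\fit_{Q'}u]_Q^2
+\sum_{Q\text{ of level }J}\|f_Q\|_h^2\,.
$$
There are $\Oh(n)$ terms of the first two kinds, each in $\Oh(1)$ values of $u$. The last terms are given by inverse kernel matrices of size $\Oh(\rho)$, whose sizes add up to $\Oh(n)$. This gives the costs.

Let $f$ interpolate $u$. The first term is $\lesssim\|f\|^2$. At each level, apply Lemma~\ref{lem:local}(b) with cutoffs $\chi_Q$ that equal one on $10Q$. Since
$$
\fit_Qu-\fit_{Q'}u=\fit_Q(f-p_Q)-\fit_{Q'}(f-p_Q)\,,
$$
each level contributes $\lesssim\|f\|^2$. At level $J$, the function $\chi_Q(f-p_Q)-\chi_Q\,\fit_Q(f-p_Q)$ interpolates the same values as $f_Q$, and its norm $\|\cdot\|_h$ is $\lesssim\|\chi_Q(f-p_Q)\|_h$. So the last sum is $\lesssim\|f\|^2$ as well. As $J\lesssim L$, the upper bound follows.

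Conversely, choose at each level cutoffs $\psi_Q$, supported in $2Q$, that add up to one on $Q_0$. Set
$$
f=\psi_{Q_0}\fit_{Q_0}u+\sum_{Q\sim Q'}\psi_Q\psi_{Q'}(\fit_Qu-\fit_{Q'}u)+\sum_{Q\text{ of level }J}\psi_Qf_Q\,.
$$
On $Q_0$, this telescopes to the sum of $\psi_Q(\fit_Qu+f_Q)$ over level $J$. Hence $f$ interpolates $u$. Lemma~\ref{lem:local}(a), applied level by level, and the Cauchy--Schwarz inequality give $\|f\|^2\lesssim(J+2)\,u^T\Omega u$.
\end{proof}

For a positive definite $n\times n$ matrix $Y$, let $\Sigma[Y]$ be the covariance that the data would have if the noises of the replicas were coupled by $Y$. Thus $\Sigma=\Sigma[K]$, and $\Sigma[I]$ belongs to uncoupled replicas.

\begin{theorem}\label{thm:param}
Let the replicas differ only in parameters, and assume (A1) and (A2). For every $\nu>0$ there is a constant $c_*$, independent of $n$, $N$, the design and the time grid, such that
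\begin{equation}\label{inverse}
\Sigma[K]^{-1}\ \preceq\ \Sigma[I]^{-1}\,\Sigma[K^{-1}]\,\Sigma[I]^{-1}\ \preceq\ c_*\,\Sigma[K]^{-1}\,.
\end{equation}
An $\eps$-accurate emulator can be conditioned deterministically
\begin{itemize}
\item[(a)] for every design, in $\Oh(n^3+Nn^2\log(1/\eps))$ operations and with $\Oh(n^2+Nn)$ storage, the emulation step costing $\Oh(Nn)$;
\item[(b)] for a $\rho$-spread design, in $\Ot(\rho^2Nn)$ operations, the emulation step costing $\Ot(N)$.
\end{itemize}
\end{theorem}

\begin{proof}
The noise paths that leave the outputs of a replica with parameter $\theta$ unchanged form the range of
$$
D(\theta)=\|C\|\,C^{-1}\bigl(\partial_t-A(\theta)\bigr):\ \mathcal X\longrightarrow\mathcal U\,.
$$
Give $\mathcal X$ the norm of $H^1$. By (A1) and (A2), $D(\theta)$ is bounded above and below by constants, and its derivatives in $\theta$ up to order $r$ are bounded. The orthogonal projection onto the complement of its range,
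$$
P(\theta)=I-D(D^*D)^{-1}D^*\,,
$$
therefore has bounded derivatives up to order $r$ in the operator norm. At the design points, $P(\theta^\alpha)=V^{\alpha*}V^\alpha$, since $V^\alpha$ has orthonormal rows and the range of $D(\theta^\alpha)$ as its kernel.

Extend $P$ from the cube to $\R^d$, with bounded derivatives, by higher-order reflection and a cutoff. Multiplication by $P$ is bounded on $L^2(\R^d;\mathcal U)$ and on $H^r(\R^d;\mathcal U)$. By interpolation, it is bounded on $H^s(\R^d;\mathcal U)$. Let $\sqrt{c_*}$ bound its norm there. If $f$ interpolates $\eta\in\mathcal U^n$ on the design, then $Pf$ interpolates $V^*V\eta$. Minimizing over $f$ gives
\begin{equation}\label{multiplier}
\langle V^*V\eta,K^{-1}V^*V\eta\rangle\le c_*\,\langle\eta,K^{-1}\eta\rangle\,.
\end{equation}
Now set $Z=VK^{-1}V^*$, and note that, for every vector $v$,
$$
v^TS^{-1}v=\min\{\langle\eta,K^{-1}\eta\rangle:\ V\eta=v\}\,.
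$$
The choice $\eta=V^*v$ shows that $S^{-1}\preceq Z$. Inserting the minimizer into (\ref{multiplier}) shows that $Z\preceq c_*S^{-1}$. If $y-z=\mathcal Lv$, then $\Sigma[Y]=\mathcal LVYV^*\mathcal L^T$ for every $Y$. Hence these two inequalities are (\ref{inverse}).

For (a), invert $K$ once. Both $S$ and $Z$ have the form $U\mathcal GU^T$, where $\mathcal G$ is block diagonal in time. Its blocks are entries of $K$ or $K^{-1}$ times the $m\times m$ matrices $\Gamma_i^\alpha\Gamma_i^{\alpha'*}$. These are integrals of matrix exponentials, which can be evaluated when needed. Thus $S$ and $Z$ are applied in $\Oh(Nn^2)$ operations. After $\Oh(\log(1/\eps))$ steps, conjugate gradients preconditioned with $Z$ find $S^{-1}v$ to within $\eps\Delta$ in the norm defined by $S$. By (\ref{mean}), this is $\eps$-accurate. Multiplication by $T$ costs $\Oh(Nn)$.

For (b), solve (\ref{system}) with the preconditioner $\tilde V\Omega\tilde V^*$. By Lemma~\ref{lem:static} and the above, $V\Omega V^*$ is within a factor $\Oh(L)$ of $S^{-1}$. The eigenvalues of $S$ and $\Omega$ lie between $e^{-\Oh(L)}$ and $e^{\Oh(L)}$, so that passing to $\tilde S$ and $\tilde V$ changes this by a constant only. Hence $\Oh(L^2)$ iterations suffice. If $U$ and $U^T$ are applied by recursion, each costs $\Ot(\rho Nn)$.
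\end{proof}

\section{Hydrological Application}

The model logSPM describes the water stored in the soil, the ground-water and the river. Its linearization in \cite{albert} has $m=3$, the kernel $\nu=1/2$ on $d=8$ parameters, a constant diagonal noise matrix, and the drift
$$
A(\theta,t)=\begin{pmatrix}\lambda_1(t)&0&0\\a&\lambda_2&0\\c(t)&b&\lambda_3\end{pmatrix}\,,
$$
with $a=a_{sat}q_{gw,max}$, $b=k_{bf}$, $c=a_{sat}(i_{rain}+q_{lat,max})$ and
$$
\lambda_1=-a_{sat}(i_{rain}+q_{lat,max}+q_{gw,max})-a_{et}i_{pet}\,,\qquad
\lambda_2=-k_{bf}-k_{dp}\,,\qquad\lambda_3=-k_r\,.
$$
The slopes $a_{sat}$ and $a_{et}$ are positive and smooth functions of the parameters. The output is a positive multiple of the third state, so that the kernel of the observation matrix is the same for all replicas.

Let the parameters range over a compact box of positive values, and let the noise matrix be non-singular. Let the time steps be bounded, and the forcing $i_{rain},i_{pet}$ bounded, non-negative and piece-wise constant. Then (A1) holds. The diagonal entries of $A$ are at most $-\lambda_*$, for some $\lambda_*>0$, and the other entries are bounded. Integrating the triangular system row by row bounds the transition matrix over a time $t$ by $\Oh((1+t^2)e^{-\lambda_*t})$. Hence (A2) holds for every forcing and every length of the record.

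Theorem~\ref{thm:param} therefore applies. For any design, a number of iterations that depends on neither $n$ nor $N$ conditions the emulator of \cite{albert} to a given accuracy, at $\Oh(Nn^2)$ operations each. For a uniformly random design, with high probability, the total cost can be brought down to $\Ot(Nn)$ and that of an emulation to $\Ot(N)$.

If the design runs use different rain series, or have different gaps in their output, Theorem~\ref{thm:generic} applies instead. Keep the coupling through the eight parameters, and let $q\asymp n^{-1/8}$. With a constant step $\tau\le1$, one has $g_i\gtrsim\tau I$, while $\Pi_i$ is at most the bounded prior covariance. Thus $\ell\lesssim\min(1/\tau,n)$, and the conditioning costs
$$
\Ot\bigl(Nn\,\min(1/\tau,n)^{1/16}\bigr)\,.
$$

\section{Conclusions}

For Mat\'ern coupling and non-singular noise, the large matrix of \cite{albert} does not have to be inverted, and the $nm$-dimensional Kalman filter of \cite{reichert} can be replaced by $n$ filters of dimension $m$ and an iteration. If the runs differ only in parameters and (A1) and (A2) hold, the inverse coupling is all that is needed to precondition this iteration, see (\ref{inverse}). On well spread designs, the conditioning then costs as much as reading the data, and an emulation as much as writing the result, both up to logarithms. For arbitrary time-varying inputs and $\nu\le d/2$, the additional cost is governed by the memory and the separation of the replicas. Its exponent is tied to that of conjugate gradients for general linear systems.

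The drawback of the nearly linear algorithms is that the hidden power of the logarithm grows with $d$. For eight parameters and a few hundred runs, only the iteration of Theorem~\ref{thm:param}(a) is likely to be useful. I have not studied the size of $c_*$ numerically, nor the effect of rounding errors. The results concern conditional means, and they do not cover singular noise or the squared-exponential kernel.

\end{document}
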